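# LIMITS OF STANDARD-FORM CONVEX PROGRAMMING FOR HAMILTON–JACOBI DATA ASSIMILATION WITH PIECEWISE POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claudel and Bayen showed that a concave Hamilton–Jacobi equation imposes convex constraints on piecewise affine data, and that these reduce to finitely many linear inequalities for triangular Hamiltonians. For piecewise polynomial data the constraints remain convex, but we prove that they can fail to have any standard form. Suppose that the Hamiltonian is $C^3$ with negative second derivative near some density. Then two suitably placed data segments, such as an upstream detector record and a later downstream one, give the following obstructions. The constraints on quadratic data cannot be expressed by linear, second-order, exponential, or power cone constraints, with any number of auxiliary variables. The constraints on cubic data cannot be expressed even if linear matrix inequalities of any size are added. For cubic data confined to a neighborhood of a uniform flow, the size of an exact formulation must tend to infinity as the segments shrink. Both degrees are optimal: affine data admit a second-order cone formulation for every semialgebraic concave Hamiltonian, and quadratic initial and intermediate data admit a semidefinite formulation for the Greenshields Hamiltonian.

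## 1. Introduction.

**1.1. Motivation.** Data assimilation and data reconciliation both optimize over the set of data that a model can produce. For a scalar Hamilton–Jacobi (HJ) equation with a concave Hamiltonian, Claudel and Bayen [6] described this set by Lax–Hopf inequalities and proved it convex for *piecewise affine* (PWA) data. For triangular Hamiltonians they obtained programs in standard form, with a bounded number of linear inequalities per pair of data segments. Later extensions to road networks [5, 12] also use PWA data and piecewise linear Hamiltonians.

In traffic terms, PWA data means that the flow is constant on each sampling interval. One would like to allow higher-order data and a curved fundamental diagram, at the price of a second-order cone or semidefinite program. The constraints stay convex, and either extension is possible alone (section 6). We show that the two cannot be combined beyond degree two.

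The closest lower bounds come from convex algebraic geometry. Fawzi [10], Averkov [3], and Saunderson [15] found obstructions to formulations with small cones. Scheiderer [16] found convex semialgebraic sets with no semidefinite formulation, starting from nonnegative polynomials that are not sums of squares. Bodirsky, Kummer, and Thom [4] extended this to polynomials with prescribed support, using substitutions of powers of the variables.

The HJ constraints lead to the narrow family $a(X)+b(Y)+XY$. On the whole plane, its nonnegative members first fail to be sums of squares in degree six, as shown by Ahmadi, Dibek, and Hall [1]. We reach degree three by using the fact that a sensor record has an end.

The lower bounds below assume that the Hamiltonian is $C^3$ with negative second derivative near some density. They concern two segments whose ends are joined by a characteristic of that density (Definition 5.1).

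1. For data of degree $d\ge2$, there is no formulation by linear, second-order, exponential, and power cones, even near a uniform flow (Theorem 5.3).
2. For $d\ge3$, and segments that extend into the past and the future, respectively, or lie at fixed times, there is no formulation even when linear matrix inequalities are added. Near a uniform flow, there is no formulation whose size stays bounded as the segments shrink (Theorem 5.4).
3. Both nonexistence results also hold for the consecutive upstream and downstream sampling intervals used in [6] (Proposition 5.5).
4. Neither degree can be lowered. For the Greenshields Hamiltonian with an initial and an intermediate condition of equal length, the classification is complete (Proposition 6.3).

Two ideas are borrowed. That a conic formulation yields certificates of nonnegativity is the factorization theorem of Gouveia, Parrilo, and Thomas [11]. That symmetry forces these certificates into a rigid form underlies [4, 16]. We prove a version that tolerates approximation and nonalgebraic cones, and then give explicit cubics that it excludes.

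Sections 2 and 3 define the constraints and the admissible programs. Section 4 treats a model problem on a quadrant, and section 5 transfers the result to the HJ equation. Section 6 gives the matching positive results.

## 2. Model constraints for polynomial value conditions.

Let $\psi:\mathbb R\to\mathbb R$ be concave, and consider

$$\frac{\partial \mathbf M}{\partial t}-\psi\Big(-\frac{\partial \mathbf M}{\partial x}\Big)=0. \tag{2.1}$$

Define

$$\kappa(T,y):=\sup\{qT-\rho y:\ \rho\in\mathbb R,\ q\le\psi(\rho)\}. \tag{2.2}$$

This function is convex, lower semicontinuous, and positively homogeneous. For $T>0$ it equals $T\varphi^*(-y/T)$ in the notation of [6]. For $T\le0$ it is $+\infty$, except that $\kappa(0,0)=0$. The Lax–Hopf solution generated by a value condition $\mathbf c$ is $\mathbf M_{\mathbf c}(Q)=\inf_P\,[\mathbf c(P)+\kappa(Q-P)]$.

**DEFINITION 2.1 (model constraints).** *Fix closed line segments $S_1,\dots,S_n$ in the $(t,x)$ plane. Let $\mathbf c_j$ be a polynomial of degree at most $d$ on $S_j$, and $+\infty$ elsewhere. The set $\mathcal M_d$ consists of the coefficient vectors for which*

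$$\mathbf c_j(Q)-\mathbf c_i(P)\le\kappa(Q-P)\qquad\forall P\in S_i,\ \forall Q\in S_j,\ \forall i,j. \tag{2.3}$$

These are the compatibility conditions of [6, Proposition 3.6]. They hold exactly when the solution generated by $\min_j\mathbf c_j$ agrees with each $\mathbf c_j$ on $S_j$. Each inequality is linear in the coefficients, so $\mathcal M_d$ is closed and convex for every $d$. The set studied in [6] is $\mathcal M_1$.

## 3. Convex programs in standard form.

**3.1. Lifts.** An *elementary cone* is either the exponential cone $\operatorname{cl}\{z\in\mathbb R^3: z_2>0,\ z_2e^{z_1/z_2}\le z_3\}$ or a power cone $\{z\in\mathbb R^3:z_1,z_2\ge0,\ z_1^\alpha z_2^{1-\alpha}\ge|z_3|\}$ with $0<\alpha<1$. The case $\alpha=1/2$ is a second-order cone.

**DEFINITION 3.1 (lift).** *A lift of a set $\mathcal S$ is a description*

$$\mathcal S=\{c:\ \exists y,\ A(c,y)\succeq0,\ B_j(c,y)\in C_j\ \ (1\le j\le m)\}, \tag{3.1}$$

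*where $A$ is an affine map into symmetric $k\times k$ matrices, the $B_j$ are affine, and the $C_j$ are elementary cones. Its size is $k+m$. It is elementary if $k=0$.*

The feasible sets of linear, convex quadratic, and second-order cone programs have elementary lifts, as do those of geometric programs in convex form. General lifts add semidefinite programs. Projections and preimages under affine maps have lifts with the same $k$ and $m$.

The next lemma is the part of the factorization theorem [11] that we need.

**LEMMA 3.2 (dual certificates).** *Let $\mathcal S\neq\emptyset$ have the lift (3.1), and let $L$ be an affine function that is nonnegative on $\mathcal S$. There exist $D\succeq0$, $\omega_0\ge0$, and $\omega_1,\dots,\omega_m\in\mathbb R^3$ such that every feasible $(c,y)$ satisfies*

$$L(c)=\operatorname{tr}\big(DA(c,y)\big)+\omega_0+\sum_{j=1}^m\omega_j\cdot B_j(c,y),\qquad \omega_j\cdot B_j(c,y)\ge0. \tag{3.2}$$

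*Proof.* Take the smallest face of the product cone that contains all feasible values of $(A,B_1,\dots,B_m)$. It is a product of faces, and some feasible value lies in its relative interior. Conic duality [14, Corollary 31.2.1] gives (3.2), with each multiplier nonnegative on the corresponding face. The first face consists of the positive semidefinite matrices with range in some subspace. If $\Pi$ is the orthogonal projection onto that subspace, we may replace $D$ by $\Pi D\Pi\succeq0$. □

**3.2. Limits of function spaces.** We call a set or function *definable* if it is described by a first-order formula over the reals using $+,\times,<,\exp$, and real constants. The following properties are known [8, 9, 18].

**FACT 3.3 (tameness).**

(i) *A definable function of $\eta>0$ that is bounded near $0$ has a limit as $\eta\to0$.*

(ii) *A definable family of nonempty sets has a definable selection.*

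(iii) *A definable function on an open set is analytic on a dense open subset.*

Set $\Omega:=(0,\infty)^2$. Let $w_1,\dots,w_n$ be definable functions on $(0,1)\times\Omega$. Their *limit space* is the set of all everywhere finite pointwise limits

$$Z\mapsto\lim_{\eta\to0}\sum_i c_i(\eta)\,w_i(\eta,Z)$$

with definable coefficients $c_i$.

**LEMMA 3.4 (limit spaces).** *The limit space is a vector space of definable functions on $\Omega$, of dimension at most $n$.*

*Proof.* It is closed under linear combinations, and a limit is described by a first-order formula. Any $n+1$ of its elements, evaluated at any $n+1$ points, give a limit of singular matrices. They are therefore linearly dependent. □

**LEMMA 3.5 (three-dimensional spaces).** *Let $V$ be a space of analytic functions on a convex open set $O\subset\mathbb R^2$, with $\dim V\le3$. Suppose that $Z_0\in O$ is not a common zero of $V$. Then there are only finitely many lines through $Z_0$ on which some nonzero nonnegative element of $V$ vanishes within $O$.*

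*Proof.* The nonnegative elements vanishing at $Z_0$ form a closed pointed convex cone in a space of dimension at most two. This cone has at most two generators. If a nonzero element vanishes on a line, so does one of the generators. A nonzero analytic function vanishes on only finitely many lines through $Z_0$, since each of them gives a factor of its lowest homogeneous Taylor term. □

## 4. A model problem on the quadrant.

**4.1. Test polynomials.** Let $\mathcal A$ be the affine space of polynomials $a(X)+b(Y)+XY$ with $\deg a,\deg b\le3$. For $\theta\in[0,1]$, put

$$F_\theta(X,Y):=(X+Y-1)^2+\theta\big(X^3+(Y-1)^3\big)+3\theta^2. \tag{4.1}$$

This polynomial is nonnegative for $X,Y\ge0$. Indeed, with $l=X+Y-1$,

$$F_\theta=l^2+\theta\, l\,R+3\theta^2,\qquad R=X^2+X(1-Y)+(1-Y)^2\ge0.$$

The claim is clear if $l\ge0$. If $l<0$, then $R\le3$, and $l^2+\theta lR\ge-9\theta^2/4$.

For $\lambda,\mu>0$, the polynomial

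$$f_{\theta,\lambda,\mu}(X,Y):=\tfrac12\lambda\mu\,F_\theta(X/\lambda,Y/\mu)$$

belongs to $\mathcal A$. For $\beta>0$ and $\eta\in(0,1)$, define

$$\begin{aligned}
\mathcal R_\beta&:=\{f_{0,\lambda,\mu}:\ \lambda,\mu\in[1,1+\beta]\},\\
\mathcal T_\eta&:=\{f_{\theta,\lambda,\mu}:\ \theta\in[0,1],\ \lambda,\mu\in[\eta,1/\eta]\},\\
\mathcal Q_\eta&:=\{f\in\mathcal A:\ f\ge-\eta\ \text{ on }[0,1/\eta]^2\}.
\end{aligned}$$

**4.2. From lifts to certificates.** A *system of format $(k,m)$* is a list $U,V_0,\dots,V_m$ of vector spaces of definable functions on $\Omega$, with $\dim U\le k^2$ and $\dim V_j\le3$. It *certifies* $f$ if

$$f=|g|^2+\sum_{j=0}^mh_j\ \text{ on }\Omega,\qquad g\in U^{k^2},\quad h_j\in V_j,\quad h_j\ge0. \tag{4.2}$$

**PROPOSITION 4.1 (a common system).** *Let $\mathcal P_\eta$ be either $\mathcal T_\eta$ or a fixed $\mathcal R_\beta$. Suppose that, for every $\eta\in(0,1)$, some set between $\mathcal P_\eta$ and $\mathcal Q_\eta$ has a lift with the same values of $k$ and $m$. Then one system of format $(k,m)$ certifies every element of $\bigcup_\eta\mathcal P_\eta$.*

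*Proof.* Only the image of $y$ under the linear part of (3.1) matters, so we may take $y\in\mathbb R^{k^2+3m}$. A lift is then specified by a fixed number of parameters, including the types and exponents of its cones. The two inclusions are first-order conditions on these parameters. By Fact 3.3(ii), we may choose the lift definably in $\eta$.

For $Z\in[0,1/\eta]^2$, apply Lemma 3.2 to $L(f)=f(Z)+\eta$. Its conclusion is also a first-order condition, so we may choose $D(\eta,Z)$ and $\omega_j(\eta,Z)$ definably. Extend them by zero to the other values of $Z$. Let $U$ be the limit space of the entries of $D^{1/2}$, and let $V_j$ be that of the entries of $\omega_j$.

Fix $f\in\bigcup_\eta\mathcal P_\eta$. For small $\eta$, choose a feasible $y(\eta)$ definably, and write $A(\eta),B_j(\eta)$ for the resulting values. For each $Z\in\Omega$ and all sufficiently small $\eta$,

$$f(Z)+\eta=\big\|D(\eta,Z)^{1/2}A(\eta)^{1/2}\big\|_F^2+\omega_0(\eta,Z)+\sum_{j=1}^m\omega_j(\eta,Z)\cdot B_j(\eta).$$

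All terms are nonnegative. Thus the $k^2$ entries of the matrix product and the remaining terms are bounded as $\eta\to0$. They converge by Fact 3.3(i), and their limits give (4.2). □

**4.3. The quadratic obstruction.**

**PROPOSITION 4.2 (elementary lifts).** *For every $N$ and $\beta>0$, there is $\eta\in(0,1)$ such that no set between $\mathcal R_\beta$ and $\mathcal Q_\eta$ has an elementary lift of size at most $N$.*

*Proof.* Suppose otherwise. After adding trivial constraints, Proposition 4.1 gives a system of format $(0,N)$ that certifies $\mathcal R_\beta$.

The lines $X/\lambda+Y/\mu=1$, with $\lambda,\mu\in(1,1+\beta)$, sweep out a nonempty open subset of $\Omega$. Infinitely many of them pass through each of its points. By Fact 3.3(iii), this subset contains a disc $O$ on which all the spaces $V_j$ consist of analytic functions. Restrict the spaces to $O$, and choose $Z_0\in O$ that is not a common zero of any nonzero restricted space.

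By Lemma 3.5, there is one of these lines through $Z_0$ on which no nonzero nonnegative element of any $V_j|_O$ vanishes. The corresponding $f_{0,\lambda,\mu}=\sum_jh_j$ vanishes on this line, so every $h_j$ is zero on $O$. Then $f_{0,\lambda,\mu}$ is zero on $O$, a contradiction. □

**4.4. The cubic obstruction.** On the line $X+Y=1$, the value of $F_\theta$ is of order $\theta^2$, while its transversal derivative is $\theta$ times a quadratic. We show that the squares in a certificate can supply only growth of order $3/2$ to that derivative.

**PROPOSITION 4.3 (arbitrary lifts).** *For every $N$, there is $\eta\in(0,1)$ such that no set between $\mathcal T_\eta$ and $\mathcal Q_\eta$ has a lift of size at most $N$.*

*Proof.* Suppose otherwise. After adding trivial constraints, Proposition 4.1 gives a system of format $(N,N)$ that certifies every $f_{\theta,\lambda,\mu}$, and hence every positive multiple of one.

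*Step 1: the spaces can be made invariant under dilations.* Replace each space, with basis $w_i$, by the limit space of the functions $w_i(\eta X,Y)$.

The new system still certifies each $f=f_{\theta,\lambda,\mu}$. Indeed, $f(X/\eta,Y)=\eta^{-1}f_{\theta,\eta\lambda,\mu}(X,Y)$ has a certificate in the old system, and its coefficients can be chosen definably in $\eta$. Substitute $\eta X$ for $X$. All terms are then pointwise bounded in terms of $f$, so they converge to a certificate for $f$.

The new spaces are invariant under $X\mapsto tX$ for every $t>0$, since

$$\lim_{\eta\to0}\sum_ic_i(\eta)w_i(\eta tX,Y)=\lim_{\eta\to0}\sum_ic_i(\eta/t)w_i(\eta X,Y).$$

Repeat the construction in $Y$. This preserves invariance in $X$, because a dilation in $X$ now acts on each basis by a constant matrix. We may thus assume that all the spaces are invariant under both dilations.

*Step 2: the form of the functions.* By Fact 3.3(iii) and invariance, all the functions are analytic on $\Omega$. In the coordinates $(\log X,\log Y)$, each space is finite dimensional and translation invariant, hence closed under partial differentiation. Solving the resulting linear differential equations shows that each function is a finite linear combination of terms

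$$X^pY^q(\log X)^i(\log Y)^j,\qquad p,q\in\mathbb C,\quad i,j\in\mathbb Z_{\ge0}. \tag{4.3}$$

Say that such a function has *order at most $\alpha$* if it can be written using only terms with $\operatorname{Re}(p+q)\le\alpha$. These bounds add under multiplication, and $\partial_Y$ lowers them by one.

If $w(tX,tY)=O(t^\alpha)$ as $t\to\infty$ for every $(X,Y)\in\Omega$, then $w$ has order at most $\alpha$. To see this, note that the Laplace transform of the exponential polynomial $z\mapsto w(e^zX,e^zY)$ has no pole with real part greater than $\alpha$. Hence the terms of $w$ sharing a value of $p+q$ with real part greater than $\alpha$ sum to zero at every $(X,Y)$.

*Step 3: the terms $h_j$ are negligible.* Write

$$F_\theta=|g_\theta|^2+\sum_jh_{j,\theta},\qquad 0<\theta\le1, \tag{4.4}$$

and let $\Gamma:=\{(X,Y)\in\Omega:X+Y=1\}$. By (4.1),

$$F_\theta=3\theta^2,\qquad \partial_YF_\theta=3\theta X^2\qquad\text{on }\Gamma. \tag{4.5}$$

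No nonzero nonnegative $h\in V_j$ vanishes on $\Gamma$. Otherwise the functions $h(tX,(1-t)Y)\in V_j$, for $0<t<1$, would vanish on infinitely many different lines through $(1,1)$. This contradicts Lemma 3.5, since a nonzero invariant space has no common zero.

It follows that $\|h_{j,\theta}\|=O(\theta^2)$ in any norm on $V_j$. If not, then by (4.5) a subsequence of $h_{j,\theta}/\|h_{j,\theta}\|$ would converge to a nonzero nonnegative element vanishing on $\Gamma$.

*Step 4: the derivative along $\Gamma$.* Since $|g_\theta|^2\le F_\theta$, the components of $g_\theta$ lie in the subspace $U'\subset U$ of functions of order at most $3/2$. They are pointwise bounded as $\theta\to0$, hence bounded in $U'$. Along a sequence $\theta\to0$, therefore, $g_\theta$ converges with its derivatives to some $g_0$. The limit satisfies $|g_0|\le|X+Y-1|$, so it has order at most $1$.

By (4.5), $|g_\theta/\theta|\le\sqrt3$ on $\Gamma$. The restrictions of $U'$ to $\Gamma$ form a finite-dimensional space. Along a further subsequence, $g_\theta/\theta$ thus converges on $\Gamma$ to the restriction of some $\hat g$ with components in $U'$.

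Differentiate (4.4) in $Y$, restrict to $\Gamma$, divide by $\theta$, and pass to the limit. Step 3 and (4.5) give

$$3X^2=2\,\big(\hat g\cdot\partial_Yg_0\big)(X,1-X),\qquad 0<X<1. \tag{4.6}$$

The function $\hat g\cdot\partial_Yg_0$ has order at most $3/2$. Using principal logarithms in (4.3), both sides of (4.6) extend holomorphically to $\mathbb C\setminus\big((-\infty,0]\cup[1,\infty)\big)$, and the identity persists. At $X=\mathrm it$ with $t\to+\infty$, the right-hand side is $O(t^{3/2}(\log t)^J)$ for some $J$. The left-hand side has modulus $3t^2$. This is a contradiction. □

## 5. Lower bounds for curved Hamiltonians.

**5.1. Two value conditions joined by a characteristic.**

**DEFINITION 5.1 (characteristic pair).** *Suppose that $\psi$ is $C^3$ near $\bar\rho$ and that $\psi''(\bar\rho)<0$. Put $\sigma=\psi'(\bar\rho)$, and take points with $P_1-P_0=\tau(1,\sigma)$, where $\tau>0$. Let $u_i=(T_i,y_i)$, $i=0,1$, be vectors pointing to the same side of this characteristic, scaled so that*

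$$y_0-\sigma T_0=y_1-\sigma T_1=\pm\big(\tau|\psi''(\bar\rho)|\big)^{1/2}.$$

*The characteristic pair of length $\ell>0$ consists of*

$$S_0=\{P_0-su_0:0\le s\le\ell\},\qquad S_1=\{P_1+ru_1:0\le r\le\ell\},$$

*where we require every point of $S_0$ to be strictly earlier than every point of $S_1$. The pair is outward if $T_0,T_1\ge0$.*

Any two directions transversal to the characteristic can be oriented to give such a pair for small $\ell$. An initial and an intermediate condition give an outward pair. If $\sigma\ne0$, so do a detector record ending at $P_0$ and another starting at $P_1$.

Let $\overline{\mathbf M}(t,x)=\psi(\bar\rho)t-\bar\rho x$ be the uniform flow. We describe the data by polynomials $a,b$, setting

$$(\mathbf c_0-\overline{\mathbf M})(P_0-su_0)=a(s),\qquad(\mathbf c_1-\overline{\mathbf M})(P_1+ru_1)=-b(r).$$

Put $\tilde\kappa=\kappa-\overline{\mathbf M}$ and $K(s,r)=\tilde\kappa(P_1-P_0+su_0+ru_1)$. Taking $\rho$ at or near $\bar\rho$ in (2.2) shows that $\tilde\kappa\ge0$, and that $\tilde\kappa(T,y)>0$ when $y\ne\sigma T$. The constraints from $S_1$ to $S_0$ are vacuous, so (2.3) becomes

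$$a(s)+b(r)+K(s,r)\ge0\qquad\text{on }[0,\ell]^2, \tag{5.1}$$

$$-\tilde\kappa(u_0)\le a'\le\tilde\kappa(-u_0),\qquad-\tilde\kappa(u_1)\le b'\le\tilde\kappa(-u_1)\qquad\text{on }[0,\ell]. \tag{5.2}$$

Let $\gamma>0$ be smaller than all four values $\tilde\kappa(\pm u_i)$. For an outward pair, the upper bounds in (5.2) are $+\infty$.

For $e,\delta>0$, we use the following sets of pairs $(a,b)$ of degree at most $d$:

$$\begin{aligned}
\mathcal F_e&:=\{|a|,|b|,|a'|,|b'|\le e\ \text{ on }[0,\ell]\},\\
\mathcal G_e&:=\{a',b'\ge-e\ \text{ on }[0,\ell],\ \ a(0)+b(0)\le2e\},\\
\mathcal M_d^\delta&:=\{a(s)+b(r)+K(s,r)\ge-\delta\ \text{ on }[0,\ell]^2\}.
\end{aligned}$$

Thus $\mathcal F_e$ consists of the data close to the uniform flow. Moreover, $\mathcal F_e\subset\mathcal G_e$ and $\mathcal M_d\subset\mathcal M_d^\delta$.

**LEMMA 5.2 (kernel estimates).** *There are $C,s_0>0$, independent of $\ell$, and $\nu=\nu(\ell)>0$ such that*

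$$K(s,r)\ge\tfrac12(s+r)^2-C(s^3+r^3)\qquad\text{for }s,r\ge0, \tag{5.3}$$

$$K(s,r)\le\tfrac12(s+r)^2+C(s^3+r^3)\qquad\text{on }[0,s_0]^2, \tag{5.4}$$

$$K(s,r)\ge\nu(s+r)^2\qquad\text{on }[0,\ell]^2. \tag{5.5}$$

*Proof.* For $(T,y)$ near $\tau(1,\sigma)$, the supremum in (2.2) is attained where $\psi'(\rho)=y/T$. Taylor expansion gives

$$\tilde\kappa(T,y)=\frac{(y-\sigma T)^2}{2T|\psi''(\bar\rho)|}+O(|y-\sigma T|^3).$$

This proves (5.3) and (5.4) on a small square $[0,s_0]^2$. Outside it, the right-hand side of (5.3) is nonpositive once $C\ge2/s_0$.

Finally, $K\ge(s+r)^2/4$ whenever $s+r\le s_1$, for some $s_1>0$. Convexity and $K(0,0)=0$ then give $K\ge s_1(s+r)/4$ for $s+r\ge s_1$. This proves (5.5). □

**5.2. Quadratic value conditions.**

**THEOREM 5.3 (no elementary lift).** *Consider a characteristic pair, and let $d\ge2$ and $e>0$. No set $\mathcal S$ with $\mathcal M_d\cap\mathcal F_e\subset\mathcal S\subset\mathcal M_d$ has an elementary lift.*

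*Proof.* We may assume $e\le\gamma$. Suppose that $\mathcal S$ has an elementary lift of size $N$. Choose $0<\beta\le\min(1,\nu)$ with $\beta(\ell+\ell^2)\le e/2$, and take $\eta$ from Proposition 4.2 for size $N+2$. For $f\in\mathcal A$ of degree two, define $\Phi(f)=(a,b)$ by $b(0)=0$ and

$$a(s)+b(r)=\varepsilon^2\Big(f\big(\tfrac s\varepsilon,\tfrac r\varepsilon\big)+\tfrac\eta2\Big)-\tfrac12(s+r)^2.$$

The terms in $sr$ cancel, so $\Phi$ is a well-defined affine map. As a subset of $\mathcal A$, the set $\Phi^{-1}(\mathcal S)$ has an elementary lift of size $N+2$, the two extra cones forcing the cubic coefficients to vanish. We show that it lies between $\mathcal R_\beta$ and $\mathcal Q_\eta$ for small $\varepsilon$, which is a contradiction.

If $\Phi(f)\in\mathcal M_d$ and $\varepsilon/\eta\le\min(\ell,s_0)$, then (5.1) and (5.4) give $f\ge-\eta/2-2C\varepsilon\eta^{-3}$ on $[0,1/\eta]^2$. Hence $f\in\mathcal Q_\eta$ for small $\varepsilon$.

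For $f=f_{0,\lambda,\mu}\in\mathcal R_\beta$,

$$a(s)+b(r)=\tfrac12\big(\tfrac\mu\lambda-1\big)s^2+\tfrac12\big(\tfrac\lambda\mu-1\big)r^2-\varepsilon(\mu s+\lambda r)+\tfrac12\varepsilon^2(\lambda\mu+\eta).$$

For small $\varepsilon$ these data lie in $\mathcal F_e$, and so satisfy (5.2). If $s+r\ge4\varepsilon/\nu$, then (5.5) gives

$$a(s)+b(r)+K\ge\tfrac\nu2(s+r)^2-2\varepsilon(s+r)\ge0.$$

Otherwise, (5.3) and $f\ge0$ give $a(s)+b(r)+K\ge\varepsilon^2\eta/2-C(4\varepsilon/\nu)^3$, which is nonnegative for small $\varepsilon$. Thus $\Phi(\mathcal R_\beta)\subset\mathcal M_d\cap\mathcal F_e$. □

**5.3. Cubic value conditions.**

**THEOREM 5.4 (no lift).** *Fix $\psi,\bar\rho,P_i,u_i$ as in Definition 5.1. Let $d\ge3$, $e>0$, and $N\in\mathbb N$.*

(i) *If the pair is outward, then for every $\ell$ there is $\delta>0$ such that no set between $\mathcal M_d\cap\mathcal G_e$ and $\mathcal M_d^\delta$ has a lift of size at most $N$. In particular, $\mathcal M_d$ has no lift of any size.*

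(ii) *Whether or not the pair is outward, there is $\ell_0>0$ such that, for $\ell\le\ell_0$, no set between $\mathcal M_d\cap\mathcal F_e$ and $\mathcal M_d$ has a lift of size at most $N$.*

*Proof.* We may assume $e\le\gamma$, and enlarge $C$ so that $6Ce\ge1$. Take $\eta$ from Proposition 4.3. For $f\in\mathcal A$, define the affine map $\Phi(f)=(a,b)$ by $b(0)=0$ and

$$a(s)+b(r)=\varepsilon^2f\big(\tfrac s\varepsilon,\tfrac r\varepsilon\big)-\tfrac12(s+r)^2+C(s^3+r^3).$$

Suppose that

$$\varepsilon\le\eta\min(\ell,s_0),\qquad 8C\varepsilon\le\eta^4, \tag{5.6}$$

and put $\delta=\varepsilon^2\eta/2$. If $\Phi(f)\in\mathcal M_d^\delta$, then (5.4) gives

$$f\ge-\eta/2-4C\varepsilon\eta^{-3}\ge-\eta\qquad\text{on }[0,1/\eta]^2.$$

Thus $\Phi^{-1}(\mathcal M_d^\delta)\subset\mathcal Q_\eta$. By Proposition 4.3, it suffices in each case to show that $\Phi(\mathcal T_\eta)$ lies in the smaller of the two sets. Every $f\in\mathcal T_\eta$ is nonnegative on the quadrant, so $\Phi(f)$ satisfies (5.1) by (5.3).

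(i) For $f=f_{\theta,\lambda,\mu}\in\mathcal T_\eta$ and $X,Y\ge0$,

$$\partial_Xf(X,0)=\mu\Big(\tfrac X\lambda-1+\tfrac32\theta\tfrac{X^2}{\lambda^2}\Big)\ge-\tfrac1\eta,\qquad
\partial_Yf(0,Y)=\lambda\Big(\tfrac Y\mu-1+\tfrac32\theta\big(\tfrac Y\mu-1\big)^2\Big)\ge-\tfrac1\eta.$$

Also $-s+3Cs^2\ge-1/(12C)\ge-e/2$. Hence $a',b'\ge-\varepsilon/\eta-e/2$, while $a(0)+b(0)=\varepsilon^2f(0,0)$. For small $\varepsilon$, therefore, (5.6) holds and $\Phi(\mathcal T_\eta)\subset\mathcal G_e$. Since the pair is outward, (5.2) follows.

(ii) Take $\varepsilon=\eta\ell$, so that (5.6) holds for small $\ell$. The arguments $s/\varepsilon$ and $r/\varepsilon$ stay in $[0,1/\eta]$, and $\mathcal T_\eta$ is compact. Thus $a,b,a',b'$ are uniformly $O(\ell)$ on $[0,\ell]$. For small $\ell$ we get $\Phi(\mathcal T_\eta)\subset\mathcal F_e$, and (5.2) follows. □

The proof of (i) uses data with large slopes, which (2.3) permits. Part (ii) is the statement that applies when flows and densities are restricted to their physical ranges.

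Part (i) also excludes programs that compute only the optimal reconciliation cost. Suppose that a program with linear objective and constraints (3.1), with the observation in the role of $c$, had optimal value $\operatorname{dist}(c,\mathcal M_d)$ for every $c$. Bounding its objective by a small positive number would give, for every $\delta>0$, a lift of fixed size of a set between $\mathcal M_d$ and $\mathcal M_d^\delta$.

**5.4. Consecutive sampling intervals.** In [6, section 6], detectors at both ends of a road $[\xi,\chi]$ record over consecutive intervals of duration $T$, and the cumulative counts are continuous. The obstructions persist in that layout.

**PROPOSITION 5.5 (upstream and downstream detectors).** *Let $n\ge3$ and $\tau=(n-2)T$. Suppose that $\psi$ is $C^3$ near a density $\bar\rho$ with $\psi'(\bar\rho)=(\chi-\xi)/\tau$ and $\psi''(\bar\rho)<0$. Consider the continuous upstream and downstream conditions on $[0,nT]$ that have degree at most $d$ on each sampling interval and satisfy (2.3). This set has no elementary lift if $d\ge2$, and no lift if $d\ge3$.*

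*Proof.* Put $t_0=T$ and $t_1=(n-1)T$. The first upstream interval and the last downstream interval form an outward pair, with $P_0=(t_0,\xi)$, $P_1=(t_1,\chi)$, and $u_0=u_1=(T_*,0)$ for some $T_*>0$. The projection of the set onto these two intervals lies in the set $\mathcal M_d$ of the pair. By Theorems 5.3 and 5.4(i), it suffices to extend every $(a,b)\in\mathcal M_d\cap\mathcal G_e$ to all the intervals, for some $e>0$.

Put $\iota=e/T_*$ and $\Delta=a(0)+b(0)+\iota\tau$. By (5.1) at the origin, $\iota\tau\le\Delta\le\iota\tau+2e$. Define

$$G(t_0-sT_*)=a(s),\qquad G(t)=a(0)+\iota(t-t_0)\ \text{ on }[t_0,t_1],\qquad G(t_1+rT_*)=\Delta-b(r).$$

Then $G$ is continuous and $G'\le\iota$ on each interval. Prescribe $\overline{\mathbf M}+G$ upstream and $\overline{\mathbf M}+G-\Delta$ downstream.

The constraints within each detector hold if $\iota\le\tilde\kappa(1,0)$. After subtracting $\overline{\mathbf M}$, those from downstream to upstream have left-hand side at most $\iota nT+\Delta=O(e)$. They hold for small $e$, since $\tilde\kappa(\cdot,\xi-\chi)$ is positive and lower semicontinuous on $[0,nT]$. It remains to check that

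$$G(t')-G(t)-\Delta\le\tilde\kappa(t'-t,\chi-\xi)\qquad\text{for }t<t'. \tag{5.7}$$

If $t'-t\le\tau$, the left-hand side is nonpositive. Suppose that $t'-t>\tau$. If $t>t_0$, then $t<2T\le t_1$, and we translate both times backward until $t=t_0$. If $t'<t_1$, then $t'>\tau\ge t_0$, and we translate them forward until $t'=t_1$. Neither translation decreases $G(t')-G(t)$, because $G'$ takes its largest value on $[t_0,t_1]$. We may thus assume $t\le t_0$ and $t'\ge t_1$, in which case (5.7) is (5.1). □

Starting the upstream count at zero, as in [6], changes nothing, because (2.3) is invariant under adding a common constant.

## 6. Cases in which a standard form exists.

The following propositions combine known tools. They show that the degrees in section 5 cannot be lowered and that the curvature assumption cannot be dropped.

**6.1. Affine value conditions.**

**PROPOSITION 6.1 (semialgebraic Hamiltonians).** *If $\psi$ is concave and semialgebraic, then for any $n$ segments, $\mathcal M_1$ has a lift by $O(n^2)$ second-order cones. The constant depends only on $\psi$.*

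*Proof.* Fix $i,j$. The function $\zeta\mapsto\max\{\mathbf c_j(Q)-\mathbf c_i(P):Q-P=\zeta\}$ is concave and polyhedral on $S_j-S_i$. Suppose that this polygon meets the relative interior of $\operatorname{dom}\kappa$. By the polyhedral case of Fenchel duality [14, Theorem 31.1], (2.3) holds for this pair exactly when there is $(\rho,q)$ with $q\le\psi(\rho)$ and

$$\mathbf c_j(Q)-\mathbf c_i(P)\le(q,-\rho)\cdot(Q-P)\qquad\forall P\in S_i,\ \forall Q\in S_j.$$

It suffices to impose this at the four pairs of endpoints. The constraint $q\le\psi(\rho)$ has a second-order cone lift, because every closed convex semialgebraic subset of the plane has one [17].

In the remaining case, $(S_j-S_i)\cap\operatorname{dom}\kappa$ lies on a single ray from the origin, and $\kappa$ is linear there. The pairs $(P,Q)$ for which (2.3) is not vacuous then form a polygon with a bounded number of vertices. One linear inequality per vertex suffices. □

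**6.2. Triangular Hamiltonians.** Let $\psi(\rho)=\min\{v\rho,\,w(\rho-k_m)\}$, with $w<0<v$ and critical density $k_c$.

**PROPOSITION 6.2 (arbitrary degree).** *Suppose that each segment lies at $t=0$ or has speed in $[w,v]$. Then, for every $d\ge1$, the set $\mathcal M_d$ has a lift by $O(n^2)$ linear matrix inequalities of order at most $\lfloor d/2\rfloor+1$.*

*Proof.* Here $\kappa(T,y)=k_c(vT-y)$ on the cone $wT\le y\le vT$, and $\kappa=+\infty$ elsewhere. Put $\tilde{\mathbf c}_j=\mathbf c_j-k_c(vt-x)$. On a segment with speed in $[w,v]$, the case $i=j$ of (2.3) says that $\tilde{\mathbf c}_j$ is nonincreasing in time.

In general, (2.3) requires $\tilde{\mathbf c}_i(P)-\tilde{\mathbf c}_j(Q)\ge0$ on a polygon in $S_i\times S_j$ with at most six edges. If either segment has speed in $[w,v]$, this difference is monotone in one variable, so its minimum is attained on the boundary. If both lie at $t=0$, the polygon has no interior.

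Every constraint therefore reduces to the nonnegativity, on an interval, of a univariate polynomial of degree at most $d$. The Markov–Lukács theorem expresses this with two positive semidefinite matrices of the stated order [13]. □

**6.3. Example: the Greenshields Hamiltonian.** Let $\psi(\rho)=v\rho(1-\rho/k_m)$ on $\mathbb R$. Then

$$\kappa(T,y)=\frac{k_m(vT-y)^2}{4vT}\qquad(T>0).$$

Since $\psi''<0$ and $\psi'$ takes every real value, Proposition 5.5 applies to every road, every sampling period, and every $n\ge3$. Flows that are constant on each interval give a second-order cone program. Flows that are affine on each interval admit no elementary lift, and flows that are quadratic on each interval admit no lift.

For data given at fixed times, every degree can be decided.

**PROPOSITION 6.3 (complete classification).** *Consider the Greenshields Hamiltonian with one initial and one intermediate condition, at distinct times and on intervals of equal positive length. For $d\ge1$, the set $\mathcal M_d$ has an elementary lift if and only if $d=1$, and it has a lift if and only if $d\le2$.*

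*Proof.* Let $P_0$ be the right end of the first segment and $P_1$ the left end of the second. This gives an outward pair, so the negative statements follow from Theorems 5.3 and 5.4(i). The case $d=1$ is Proposition 6.1.

For $d=2$, the constraints (5.2) are vacuous and $K=(s+r)^2/2$. Thus (5.1) asks that a quadratic polynomial be nonnegative on a square. Following [2], cut the square into two triangles. In barycentric coordinates, nonnegativity on a triangle is copositivity of a $3\times3$ matrix depending affinely on $(a,b)$. Such a matrix is copositive exactly when it is the sum of a positive semidefinite matrix and an entrywise nonnegative one [7]. This is a lift. □

## 7. Conclusion.

The formulation of [6] extends to semialgebraic concave Hamiltonians with affine data. For triangular Hamiltonians, it extends to polynomial initial, boundary, and probe data. Once the Hamiltonian has a smooth curved part, however, affine data are the last case that the elementary cones can handle for all sensor layouts. From degree three on, two sensor records give a convex constraint that no standard form in Definition 3.1 expresses.

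These results concern exact formulations and formulations of bounded size. They do not prevent approximation by programs of growing size. We have not determined the rate of growth in Theorem 5.4(ii), or whether bounded cubic data on a fixed pair of segments admit some finite lift. It also remains open whether quadratic data admit a semidefinite formulation for every semialgebraic concave Hamiltonian and every layout.
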